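# How Many Samples Is One Graph Worth? Sharp Generalization Rates for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is often trained on one graph and then applied to new data. Its training losses are dependent, because neighborhoods overlap. We determine what this dependence costs for norm-bounded networks of any fixed depth, any width and any input dimension. For smooth activations, the worst-case generalization gap on **every** graph is of order $\sqrt\kappa$, where $\kappa$ is a collision probability of random walks started at the labeled nodes. In particular, $m$ labeled nodes of a regular graph are worth $m$ independent samples, even if all receptive fields coincide. ReLU networks behave differently. On fully labeled regular graphs with $n$ nodes and degree $\Delta$, their worst-case gap and minimax excess risk at depth $L\ge2$ are of order
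$$\min\Big\{\sqrt{\Delta^{L-1}/n},\ n^{-1/4},\ \Delta^{-1/2}\Big\},$$
up to a factor $\log 2\Delta$ in the first regime. Adding edges therefore first increases overfitting and then reduces it. We also obtain upper bounds for graph attention networks, graph transformers and random graphs of any sparsity.

## 1. Introduction

GNNs predict the label of a node from the features around it. This lets them exploit relational data, but it also removes the assumption on which most of learning theory rests. Two labeled nodes may share almost all of their inputs, so it is unclear how much information one training graph contains.

Wang et al. (2026) ask whether graph structure affects generalization, and by how much. They argue that a GNN can overfit the particular graph it is trained on, and they propose the number $\eta$ of effective edges as the relevant measure. For a two-layer graph convolutional network (GCN) with $m$ labeled nodes, their bound is of order $\eta/\sqrt m$. Since $\eta\ge n$, this bound does not tend to zero, and there is no accompanying lower bound. Bounds based on dependency graphs do tend to zero on some graphs, but they deteriorate as receptive fields grow.

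In this paper, we answer the question for the inductive problem, in which the network is tested on a fresh draw of the data. The main contributions are as follows.

1. We identify two ways in which structure causes overfitting. Hubs force a gap of order $\sqrt\kappa$ (Theorem 1). Even without hubs, edges can slow ReLU networks from $n^{-1/2}$ to $n^{-1/4}$, whatever the training algorithm (Theorem 2).
2. We prove the corresponding upper bounds (Theorems 3 and 4), and extend the bounds in terms of $\kappa$ to attention (Theorem 5). One ingredient is a symmetrization inequality for overlapping samples that applies to arbitrary function classes (Lemma 5).
3. We show that smooth activations and a reweighting of the edges restore the rate $m^{-1/2}$ on every graph, without deleting any edge (Corollary 2).

Section 2 fixes the setting and reviews earlier work. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 gives examples, and Section 6 concludes.

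## 2. Preliminaries

### 2.1 Notation

Graphs are undirected, with node set $V=\{1,\dots,n\}$. Every node counts as its own neighbor, also in its degree $\deg(v)$. An *aggregation matrix* $P$ is row-stochastic and supported on pairs of neighbors. *Mean aggregation* has entries $P_{vu}=1/\deg(v)$. On regular graphs it equals the usual symmetric normalization.

A *data graph* $D$ consists of $P$, labels $y_v$, and features $x_v$ in the unit ball of $\mathbb R^d$, which form the rows of $X$. The dimension $d$ is arbitrary. We use two models.

- **(F) Fixed graph.** The matrix $P$ is fixed. The pairs $(x_v,y_v)$ are independent, and their laws may depend on $v$. This allows community structure and homophily.
- **(R) Random graph.** There are independent variables $U_v$ and $U_{uv}$, $u<v$. The pair $(x_v,y_v)$ is a function of $U_v$, and the presence of the edge $uv$ is a function of $(U_u,U_v,U_{uv})$. Aggregation is by the mean. This includes block models, geometric graphs and graphon models of any sparsity.

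Fix a labeled set $\mathcal S$ of size $m$. The training risk, test risk and generalization gap are
$$\hat\epsilon_D(f)=\frac1m\sum_{v\in\mathcal S}\ell(f(D,v),y_v),\qquad \epsilon(f)=\mathbb E\,\hat\epsilon_D(f),\qquad \mathrm{Gap}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\epsilon(f)-\hat\epsilon_D(f)|.$$
Empirical risk minimization has expected excess risk at most $2\,\mathrm{Gap}(\mathcal F)$.

The loss is 1-Lipschitz in its first argument, and $|\ell(0,y)|\le1$. A function is *$\beta$-smooth* if its derivative is $\beta$-Lipschitz. Our lower bounds use the *linear loss* $\ell(t,y)=1-yt$ with $y=\pm1$. It is 0-smooth and equals the hinge loss on $[-1,1]$.

We write $\|\cdot\|$ for the Euclidean norm, $C$ for absolute constants, and $c_L,C_L$ for positive constants depending only on $L$. Our classes are separable, so in upper bounds it suffices to take suprema over finite subclasses.

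### 2.2 Graph Neural Networks

Let $\sigma_1,\dots,\sigma_{L-1}$ be 1-Lipschitz with $\sigma_l(0)=0$. Write $\operatorname{absconv}$ for the set of finite linear combinations whose coefficients have absolute sum at most 1. Define classes of functions of $(D,v)$ by
$$\mathcal H_0=\{\langle w,x_v\rangle:\|w\|\le1\},\qquad \mathcal Z_l=\{Ph:h\in\mathcal H_{l-1}\},\qquad \mathcal H_l=\operatorname{absconv}\{\sigma_l(z):z\in\mathcal Z_l\}.$$
The class of depth-$L$ GCNs is $\mathcal F=\mathcal Z_L$. The widths are unrestricted. For ReLU, rescaling neurons shows that $\mathcal F$ contains every bias-free GCN whose weight matrices have Frobenius norms with product at most 1. Other norm bounds can be absorbed by rescaling the activations and the loss.

All these functions are bounded by 1. If $D$ and $D'$ have the same $P$, induction on the depth gives
$$|f(D,v)-f(D',v)|\le\sum_u (P^{L-1})_{vu}\|(PX-PX')_u\|\le\sum_u(P^L)_{vu}\|x_u-x'_u\|.\tag{1}$$

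We measure capacity by a worst-case Gaussian average. A *family* is a bounded function $F(\theta,t)$ of a *parameter* $\theta$ and a *site* $t$. Its complexity is
$$\mathcal C(F)=\sup\ \mathbb E\sup_\theta\sum_k c_k\gamma_kF(\theta,t_k).$$
Here the $\gamma_k$ are independent standard Gaussians, and the outer supremum is over finite lists of sites $t_k$ and vectors $\|c\|\le1$. A class of functions is a family whose parameters are its members. Restricting or relabeling parameters or sites does not increase $\mathcal C$. The following rules are standard in layer-by-layer arguments (cf. Bartlett and Mendelson, 2002; Golowich et al., 2018).

**Lemma 1.**

(a) Taking absolutely convex combinations of the functions $F(\cdot,t)$ as new sites does not increase $\mathcal C$.

(b) Taking absolutely convex combinations of the functions $F(\theta,\cdot)$ as new parameters increases $\mathcal C$ by at most $\|F\|_\infty$.

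(c) $\mathcal C$ is subadditive under unions of site sets.

(d) Suppose $|F(\theta,t)-F(\theta',t)|\le\sum_i\lambda_i|F_i(\theta,t)-F_i(\theta',t)|$ for all $\theta,\theta',t$. Then $\mathcal C(F)\le\sum_i\lambda_i\mathcal C(F_i)/\sqrt{p_i}$ for every positive probability vector $p$.

Consequently, $\mathcal C(\mathcal Z_l)\le\mathcal C(\mathcal H_{l-1})\le l$.

*Proof.* The expectation defining $\mathcal C$ is convex and even in each $F(\cdot,t_k)$, which gives (a).

For (b), let $S_\pm=\sup_\theta\pm\sum_k c_k\gamma_kF(\theta,t_k)$. These two variables have the same law. Their variance is at most $\|F\|_\infty^2$ by the Gaussian Poincaré inequality. The new supremum is $\max(S_+,S_-)$, and its mean is $\mathbb ES_++\frac12\mathbb E|S_+-S_-|\le\mathbb ES_++\|F\|_\infty$.

Splitting the sum gives (c). Part (d) follows from the Sudakov–Fernique inequality and $(\sum_i a_i)^2\le\sum_i a_i^2/p_i$.

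Finally, $\mathcal C(\mathcal H_0)\le1$ because $\mathbb E\|\sum_k c_k\gamma_kx_k\|\le1$. Each layer adds at most 1, by (a), (d) and (b). ∎

### 2.3 Generalization Theory for Graph Neural Networks

Verma and Zhang (2019) treat the neighborhoods of labeled nodes as independent samples. Esser et al. (2021) and Wang et al. (2026) use transductive Rademacher complexity, which holds the graph and the features fixed. Neither approach measures the dependence caused by shared random inputs.

Dependency graphs do measure it, by splitting the sample into independent groups (Janson, 2004). Chen et al. (2026) use this method for GNN regression with fresh test features. When each loss reads $r$ nodes and each node is read by $r$ losses, they need up to $r(r-1)+1$ groups. For a single function, Finner's (1992) inequality gives a factor $r$ in place of $r^2$. Wang, Guo and Ramon (2017) obtain learning bounds of this stronger type through covering numbers. All these bounds lose their force once receptive fields cover the graph.

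There are also results for particular data models, including graphon bounds (Maskey et al., 2022) and PAC-Bayesian bounds for one- and two-layer GCNs (arXiv:2509.06600). Keriven and Viegas (2026) also study inductive generalization from one large graph. We have not made a detailed comparison with their statements. Dagan et al. (2019) treat a complementary problem, in which the node variables themselves are weakly dependent.

Our method builds on three earlier ideas. Maurer and Pontil (2019) prove uniform convergence for nonlinear statistics with weak interactions. Foster et al. (2018) bound the complexity of derivatives by a chain rule, and find that smooth and ReLU models differ. Most importantly, Ivanisvili, van Handel and Volberg (2020) prove that Rademacher type implies Enflo type. Lemma 4 below is a form of their theorem. We derive it by a Gaussian interpolation in the style of Pisier (1986), because the same interpolation also gives Lemma 5.

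## 3. Overfitting in GNNs Caused by Hubs and Edges

In this section, we first quantify how strongly the training risk relies on individual nodes. We then prove two lower bounds.

### 3.1 Collision Probability as a Measure of Structural Complexity

**Definition 1** (Structural complexity). Let $\pi_0$ be the uniform distribution on $\mathcal S$, and let $\pi_l=\pi_0P^l$. Put
$$\kappa=\|\pi_0\|^2+\|\pi_L\|^2=\frac1m+\sum_u\pi_L(u)^2,\qquad \bar\kappa=\mathbb E\sum_{l=0}^L\|\pi_l\|^2 .$$

Thus $\|\pi_l\|^2$ is the probability that two independent walks, started at random labeled nodes, are at the same node after $l$ steps.

**Lemma 2.** If $P$ is doubly stochastic, then $\|\pi_l\|^2\le1/m$. For mean aggregation, $\|\pi_l\|^2\le\deg_{\max}/(m\deg_{\min})$.

*Proof.* If $\mu P=\mu$ for a positive vector $\mu$, Jensen's inequality shows that $\sum_u\pi_l(u)^2/\mu(u)$ does not increase with $l$. Take $\mu\equiv1$ in the first case and $\mu=\deg$ in the second. ∎

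### 3.2 Impact of Hubs

**Theorem 1.** Use the linear loss, and suppose every activation has slope at least $\nu>0$ on $[0,1]$. Let $f^\circ$ be the width-one network with unit weights. For every $P$, every $\mathcal S$ and every estimator $T(D)$, some law in model (F) satisfies
$$\mathbb E|T(D)-\epsilon(f^\circ)|\ge\nu^{L-1}\sqrt\kappa/23.$$
In particular, $\mathrm{Gap}(\mathcal F)$ is at least this large for some law. If the activations are odd, the same lower bound holds for the worst-case expected excess risk of every learning rule with values in $\mathcal F$.

*Proof.* Let $p\ge0$ be a unit vector. Consider the two laws under which the signs $\xi_u$ are independent with means $p_u/4$ and $-p_u/4$, respectively. For $0\le\mu\le1/4$,
$$\log\frac{1+\mu}{1-\mu}\le\frac{8\mu}3.\tag{2}$$
The Kullback–Leibler divergence between the two laws is therefore at most $1/6$, and their total variation distance is less than $1/2$. We use Le Cam's argument in the following form. If the errors of every decision under the two laws sum to at least $\delta$, then one of the expected errors is at least $\delta/4$.

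First take $p=\pi_L/\|\pi_L\|$, $x_u=(1+\xi_u)/2$ and $y\equiv1$. Raising $x_u$ from 0 to 1 lowers $\hat\epsilon(f^\circ)$ by at least $\nu^{L-1}\pi_L(u)$. A monotone coupling shows that the two test risks differ by at least $\nu^{L-1}\|\pi_L\|/4$.

Next take $p=\pi_0/\|\pi_0\|$, $x\equiv1$ and $y_v=\xi_v$. Then $f^\circ$ is a constant of size at least $\nu^{L-1}$, so the test risks differ by at least $\nu^{L-1}\|\pi_0\|/2$. Since $\max(\|\pi_0\|,\|\pi_L\|)\ge\sqrt{\kappa/2}$, the first claim follows.

For odd activations, use $x_u=\xi_u$ in the first construction. In both constructions the two test risks now have the form $1\mp\psi(f)$. Moreover, $\psi(f^\circ)\ge\nu^{L-1}\|\pi\|/4$ for the corresponding $\pi\in\{\pi_L,\pi_0\}$. Since $\mathcal F=-\mathcal F$, the two excess risks of any $f$ sum to $2\sup\psi$. Le Cam's argument applies again. ∎

### 3.3 Impact of the Number of Edges

Theorem 1 gives only $m^{-1/2}$ on regular graphs. ReLU networks can overfit much more on such graphs. Aggregation turns independent noise into a small perturbation shared by a community, and a ReLU can pass or block that perturbation at little cost in norm. Define
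$$\Psi_L(n,\Delta)=\min\Big\{\sqrt{\Delta^{L-1}/n},\ n^{-1/4},\ \Delta^{-1/2}\Big\}.$$

**Theorem 2.** Use ReLU, the linear loss and mean aggregation. Let $L\ge2$ and $1\le\Delta\le n$. There is a regular graph, whose order and degree are within a factor $C_L$ of $n$ and $\Delta$, on which the following hold when all nodes are labeled.

(a) For some law in model (F), $\epsilon(f)=1$ for all $f\in\mathcal F$, but $\mathbb E\inf_f\hat\epsilon(f)\le1-c_L\Psi_L(n,\Delta)$.

(b) Every learning rule with values in $\mathcal F$ has expected excess risk at least $c_L\Psi_L(n,\Delta)$ under some law in model (F).

*Proof.* Put $J=L-1$ and $N_*=\max\{\Delta,\min\{\Delta^J,\sqrt n\}\}$. In this proof, $\asymp$ hides factors depending on $L$.

*Step 1: one block.* We construct a regular graph of degree $\asymp\Delta$ on $N\asymp N_*$ nodes such that
$$\operatorname{tr}P^{2J}\le B:=4^{J+1}J!.$$
For $J=1$, take a clique.

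For $J\ge2$, let $q_0=(N_*/\Delta)^{1/(J-1)}\in[1,\Delta]$, and choose a prime $q\in(Jq_0,2Jq_0]$. We use the classical moment-curve graph. Take two copies of $\mathbb F_q^J$, and join $u$ in the first to $u+(a,a^2,\dots,a^J)$ in the second, for every $a\in\mathbb F_q$.

A closed walk of length $2J$ gives two $J$-tuples with the same first $J$ power sums. By Newton's identities, the tuples agree up to order. So at most $J!\,q^J$ such walks start at each node, and the normalized adjacency matrix $W$ satisfies $\operatorname{tr}W^{2J}\le2J!$. Adding self-loops gives $P=(I+qW)/(q+1)$, and
$$\operatorname{tr}P^{2J}\le4^J\big(2q^{-J}+2J!\big)\le B.$$
Now replace each node by a clique of size $\lceil\Delta/q\rceil$ and each edge by a complete bipartite graph. This preserves the nonzero spectrum of $P$ and gives the required order and degree.

*Step 2: the data.* Take $2K$ disjoint blocks, indexed by $(c,\pm)$ with $1\le c\le K=\lceil n/N\rceil$. By the choice of $N_*$,
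$$\Psi:=\min\{N^{-1/2},K^{-1/2}\}\asymp\Psi_L(n,\Delta).$$
A node $v$ of block $(c,\pm)$ has label $\pm1$ and feature $x_v=(e_c,\xi_v)/\sqrt2\in\mathbb R^{K+1}$, where $e_c$ is a standard basis vector. The $\xi_v$ are independent signs with means $y_v\tau_c\mu$. Here $\tau\in\{\pm1\}^K$, $\mu=\mu_0/\sqrt N$ and $0\le\mu_0\le1/4$. Let $\zeta=P^J\xi$. The average of $\mathbb E\zeta_v^2$ over the nodes is at most $(B+1)/N$.

*Step 3: the networks.* The identity $t/2=(\sigma(t)-\sigma(-t))/2$ shows that $\mathcal Z_J$ contains $2^{1-J}P^JXw$ for every $\|w\|\le1$. For $A\ge1$ and $\eta\in\{\pm1\}^K$, take
$$w=\frac{\sqrt N\,\Psi}{2A}\Big(\frac{A\eta}{\sqrt N},1\Big),$$
which has norm at most 1. On the blocks $(c,\pm)$ this gives
$$z_\eta(v)=\lambda\Big(\frac{A\eta_c}{\sqrt N}+\zeta_v\Big),\qquad \lambda=2^{-J-1/2}\,\frac{\sqrt N\,\Psi}{A}.$$
Let $f_\eta=P\sigma(z_\eta)\in\mathcal F$. For $a>0$, the value $\sigma(a\eta_c+\zeta_v)$ differs from $\mathbf 1\{\eta_c=1\}(a+\zeta_v)$ by at most $(|\zeta_v|-a)_+\le\zeta_v^2/(4a)$. The matrix $P$ preserves block averages. Writing $\bar\xi_{c\pm}$ for the block averages of $\xi$, we obtain
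$$1-\hat\epsilon(f_\eta)=\frac{\lambda}{2K}\sum_c\mathbf 1\{\eta_c=1\}(\bar\xi_{c+}-\bar\xi_{c-})+E_\eta,\qquad \mathbb E\max_\eta|E_\eta|\le\frac{\lambda(B+1)}{4A\sqrt N}.\tag{3}$$

*Step 4: proof of (a).* Let $\mu_0=0$. The blocks $(c,+)$ and $(c,-)$ have the same feature law and opposite labels, so $\epsilon\equiv1$. Khintchine's inequality gives $\mathbb E(\bar\xi_{c+}-\bar\xi_{c-})_+\ge1/(2\sqrt N)$. Choose $\eta_c$ to be the sign of this difference, and take $A=2(B+1)$. The expectation of (3) is then at least $\lambda/(8\sqrt N)\asymp\Psi$.

*Step 5: proof of (b).* Let $\mu_0>0$ and draw $\tau$ uniformly. Consider the expected average of $f$ on a block with index $c$. Let $\psi_c(f)$ be its value when the signs have mean $\mu$, minus its value when they have mean $-\mu$. Then
$$1-\epsilon(f)=\frac1{2K}\sum_c\tau_c\psi_c(f),$$
and $|\psi_c(f)|\le2\mu$ by (1). Put $R=\mathbb E_\tau\sup_f(1-\epsilon(f))$. Taking $\eta=\tau$ and $A=(B+1)/\mu_0$ in (3) gives
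$$R\ge\lambda\mu/4\ge c_L\mu_0^2\Psi.$$

The posterior means $\hat\tau_c=\mathbb E[\tau_c\mid D]$ are independent and symmetric. Every learning rule $\hat f$ satisfies
$$\mathbb E(1-\epsilon(\hat f))\le\mathbb E\sup_f\frac1{2K}\sum_c\hat\tau_c\psi_c(f).\tag{4}$$
Explicitly, $\hat\tau_c=\tanh\big(\frac12\log\frac{1+\mu}{1-\mu}\sum_v y_v\xi_v\big)$, with the sum over the $2N$ nodes of index $c$. By (2), the event $|\hat\tau_c|>1/2$ forces this sum to exceed $3/(8\mu)$ in absolute value. Given $\tau$, the mean of the sum has absolute value $2N\mu\le1/(8\mu)$. By Hoeffding's inequality, the event has probability $p_0\le2e^{-1/(64\mu_0^2)}$.

Split the sum in (4) according to this event, and condition on the magnitudes $|\hat\tau_c|$. The terms with $|\hat\tau_c|\le1/2$ contribute at most $R/2$, by the contraction principle.

The remaining terms contribute at most $p_0\mu$. They also contribute at most $2L\sqrt{p_0/K}$. Indeed, the family $\psi_c(f)/2$ has complexity at most $L$ by Lemma 1(a), and Rademacher averages are at most twice Gaussian ones.

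The excess risk, averaged over $\tau$, is therefore at least $R/2-2L\sqrt{p_0}\,\Psi$. Choosing $\mu_0$ sufficiently small in terms of $L$ completes the proof. ∎

**Remark 1.** In part (a), no network predicts better than chance, yet training finds an advantage as large as $n^{-1/4}$. Without the edges, Theorem 4(b) limits this advantage to $O(n^{-1/2})$. This proves a form of the edge-induced overfitting proposed by Wang et al. (2026).

## 4. Generalization of GNNs Based on Structural Complexity

We now show that the rates of Section 3 are the worst possible. We first develop a replacement for classical symmetrization, and then apply it to fixed and attention-based aggregation.

### 4.1 Symmetrization with Shared Inputs

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates, and let $Z'$ be an independent copy. Let $\Phi(Z)=(\Phi_\theta(Z))_\theta$ be a bounded vector with finitely many entries. For $g\in\mathbb R^n$, let $Z^g$ have $k$-th coordinate $Z_k$ if $g_k>0$, and $Z'_k$ otherwise.

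Given $Z$ and $Z'$, a function $\varphi$ of $Z^g$ is a function of the signs of $g$. Let $\nabla_k\varphi$ be its value with the $k$-th sign positive minus its value with that sign negative. From now on, $g$ and $\gamma$ are independent standard Gaussian vectors. For $s>0$, put
$$[\varphi]_s(g)=\mathbb E_\gamma\,\varphi(g+s\gamma).$$
Differentiating the Gaussian density, or the probability that the $k$-th sign is positive, gives
$$\partial_k[\varphi]_s=s^{-1}\mathbb E_\gamma[\gamma_k\varphi(g+s\gamma)]=\omega_k[\nabla_k\varphi]_s,\tag{5}$$
where $\omega_k$ is the $N(0,s^2)$ density at $g_k$. Bessel's inequality and direct integration give, for scalar $\varphi$,
$$\sum_k(\partial_k[\varphi]_s)^2\le s^{-2}[\varphi^2]_s,\qquad \mathbb E\,\omega_k^2\le1/s.\tag{6}$$

**Lemma 3.** We have
$$\mathbb E\|\Phi-\mathbb E\Phi\|_\infty\le4\int_0^\infty\mathbb E\Big\|\sum_k\gamma_k\,\partial_k[\Phi]_s(g)\Big\|_\infty\frac{ds}{1+s^2}.$$

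*Proof.* Put $\varphi(g)=\Phi(Z^g)$. The pair $(Z^g,Z^{-g})$ has the law of $(Z,Z')$. The left side is therefore at most
$$\mathbb E\|\varphi(g)-\varphi(-g)\|_\infty\le2\,\mathbb E\|\varphi-\mathbb E_g\varphi\|_\infty.$$

Fix $Z$ and $Z'$. Choose a function $\psi$ of the signs with $\|\psi\|_1\le1$ and $\langle\varphi-\mathbb E\varphi,\psi\rangle=\|\varphi-\mathbb E\varphi\|_\infty$. On functions of signs, the Ornstein–Uhlenbeck semigroup at time $t$ equals $[\cdot]_s$ with $s^2=e^{2t}-1$. Its covariance identity reads
$$\mathbb E\langle\varphi-\mathbb E\varphi,\psi\rangle=2\int_0^\infty\sum_k\mathbb E\langle\partial_k[\varphi]_s,\partial_k[\psi]_s\rangle\,dt.$$
By (5) applied to $\psi$, the integrand equals
$$s^{-1}\mathbb E\Big\langle\sum_k\gamma_k\partial_k[\varphi]_s(g),\,\psi(g+s\gamma)\Big\rangle\le s^{-1}\mathbb E\Big\|\sum_k\gamma_k\partial_k[\varphi]_s(g)\Big\|_\infty.$$
Finally, $dt/s=ds/(1+s^2)$. ∎

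The first consequence applies when changing one input has a small effect of low complexity. Let $Z^{(k)}$ be $Z$ with $Z_k$ replaced by $Z'_k$.

**Lemma 4.** Let $F$ be a family. Suppose $\Phi(Z)-\Phi(Z^{(k)})=c_kF(\cdot,t_k)$, where $c_k\ge0$ and the site $t_k$ are functions of $(Z,Z^{(k)})$. Then
$$\mathbb E\|\Phi-\mathbb E\Phi\|_\infty\le C\big(\mathcal C(F)+\|F\|_\infty\big)\Big(\sum_k\mathbb Ec_k^2\Big)^{1/2}.$$

*Proof.* By (5), $\partial_k[\Phi]_s$ is $\omega_k[c_k]_s$ times a convex combination of functions $F(\cdot,t)$. By Lemma 1(a,b), the expectation over $\gamma$ in Lemma 3 is at most
$$\big(\mathcal C(F)+\|F\|_\infty\big)\Big(\sum_k\omega_k^2[c_k]_s^2\Big)^{1/2}.$$
The variable $[c_k]_s$ does not depend on $g_k$. Hence $\mathbb E\,\omega_k^2[c_k]_s^2\le\mathbb Ec_k^2/s$, by (6) and Jensen's inequality. The function $s^{-1/2}/(1+s^2)$ is integrable on $(0,\infty)$. ∎

The second consequence applies to sums of local terms.

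**Lemma 5.** Let $F$ be a family and $(p_u)$ a probability vector. Let the sets $B(u)\subseteq\{1,\dots,n\}$ satisfy
$$|B(u)|\le r,\qquad \sum_{u:\,k\in B(u)}p_u\le\rho\quad\text{for every }k.$$
Let $t_u=t_u(Z)$ be sites such that $F(\cdot,t_u)$ depends only on the coordinates in $B(u)$. Assume that $\Phi_{\theta_0}=0$ for some $\theta_0$, and that for all $\theta,\theta'$,
$$\Phi_\theta-\Phi_{\theta'}=\sum_ub_u\delta_u,\qquad \delta_u=F(\theta,t_u)-F(\theta',t_u),\qquad |b_u|\le p_u.$$
The coefficients $b_u$ may depend on $\theta,\theta'$ and $Z$. Assume that changing a coordinate $k\notin B(u)$ changes $b_u$ by at most $\beta M_{uk}$, for a fixed matrix $M\ge0$ with $\sum_kM_{uk}\le p_u$ and $\sum_uM_{uk}\le\rho$. Then
$$\mathbb E\|\Phi-\mathbb E\Phi\|_\infty\le C\,\mathcal C(F)\sqrt\rho\,(\beta+\log2r).$$

*Proof.* Discard indices with $p_u=0$, and fix $Z,Z',g,s$. The Gaussian process in Lemma 3 has increment variances $\sum_k(I_k+J_k)^2$, where
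$$I_k=\sum_{u:\,k\in B(u)}\partial_k[b_u\delta_u]_s,\qquad J_k=\omega_k\sum_{u:\,k\notin B(u)}[(\nabla_kb_u)\delta_u]_s.$$
By Cauchy–Schwarz,
$$\sum_kI_k^2\le\rho\sum_up_u^{-1}\sum_{k\in B(u)}(\partial_k[b_u\delta_u]_s)^2.$$
We bound this in two ways, using (6) and (5) respectively:
$$\sum_kI_k^2\le\frac\rho{s^2}\sum_up_u[\delta_u^2]_s,\qquad \sum_kI_k^2\le2\rho\sum_up_u\sum_{k\in B(u)}\omega_k^2\big[(\delta_u^{k+})^2+(\delta_u^{k-})^2\big]_s.$$
Here $\delta_u^{k\pm}$ is $\delta_u$ with the $k$-th sign fixed. Cauchy–Schwarz also gives
$$\sum_kJ_k^2\le\beta^2\rho\sum_{k,u}\omega_k^2M_{uk}[\delta_u^2]_s.$$

Each of these three bounds has the form $\int(F(\theta,t)-F(\theta',t))^2\,dQ(t)$, for a finitely supported measure $Q$ that does not depend on $\theta$ or $\theta'$. The expected total masses are at most $\rho/s^2$, $4\rho r/s$ and $\beta^2\rho/s$, respectively.

By Sudakov–Fernique, a Gaussian process whose increment variances obey such a bound has expected supremum at most $\mathcal C(F)$ times the square root of the mass. Our process vanishes at $\theta_0$, so taking absolute values costs a factor of 2. Lemma 3 now gives the bound
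$$C\,\mathcal C(F)\sqrt\rho\int_0^\infty\Big(\min\Big\{\frac1s,\sqrt{\frac rs}\Big\}+\frac\beta{\sqrt s}\Big)\frac{ds}{1+s^2}.$$
Splitting the integral at $1/r$ and 1 completes the proof. ∎

**Remark 2.** Take $b_u=p_u=1/n$, and suppose each sample reads at most $r$ inputs and each input is read at most $r$ times. For any class containing zero, Lemma 5 bounds the gap by $C\,\mathcal C(F)\sqrt{r/n}\,\log2r$. Coloring the dependency graph gives $r/\sqrt n$ in general.

### 4.2 Generalization Error Bounds

#### 4.2.1 Generalization under Fixed Aggregation

**Theorem 3.** Suppose the activations and the loss are $\beta$-smooth. In model (F),
$$\mathrm{Gap}(\mathcal F)\le C(1+\beta)L^3\sqrt\kappa.$$
With probability at least $1-\delta$, $\sup_f|\epsilon(f)-\hat\epsilon(f)|$ exceeds this bound by at most $\sqrt{10\kappa\log(1/\delta)}$. In model (R), the bound on $\mathrm{Gap}(\mathcal F)$ holds with $\bar\kappa$ in place of $\kappa$.

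*Proof.* Let $Z_k=(x_k,y_k)$ in model (F), and $Z_k=(U_k,(U_{jk})_{j<k})$ in model (R). Replacing $Z_k$ turns $D$ into a data graph $D'$ that differs only in the data of node $k$ and the edges at $k$. Primes refer to $D'$. Define
$$Q_{vu}=\min(P_{vu},P'_{vu}),\qquad e(v)=1-\sum_uQ_{vu},\qquad a_0=\mathbf 1_{\{k\}},\qquad a_l=Qa_{l-1}+e.$$

For $z\in\mathcal Z_l$, consider the difference quotient
$$\frac{z(D,v)-z(D',v)}{2a_l(v)}.$$
These quotients form a family $\dot{\mathcal Z}_l$ with parameter $z$ and site $(D,D',k,v)$. Define $\dot{\mathcal H}_l$ in the same way. We show by induction that each numerator is at most its denominator in absolute value, read $0/0$ as 0, and bound the complexities. For $\dot{\mathcal H}_0$, both the sup norm and the complexity are at most 1.

*Aggregation.* If $z=Ph$, then
$$z(D,v)-z(D',v)=\sum_uQ_{vu}\big(h(D,u)-h(D',u)\big)+\sum_u(P-Q)_{vu}h(D,u)-\sum_u(P'-Q)_{vu}h(D',u).\tag{7}$$
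This is a combination of sites of $\dot{\mathcal H}_{l-1}$ and $\mathcal H_{l-1}$. Its coefficients do not depend on $h$, and their absolute sum is $2(Qa_{l-1})(v)+2e(v)=2a_l(v)$. Thus $\dot{\mathcal Z}_l$ is bounded by 1, and Lemma 1(a,c) gives
$$\mathcal C(\dot{\mathcal Z}_l)\le\mathcal C(\dot{\mathcal H}_{l-1})+L.$$

*Activation.* The quotient of $\sigma_l(z)$ is the quotient of $z$ multiplied by
$$\int_0^1\sigma_l'\big(t\,z(D,v)+(1-t)\,z(D',v)\big)\,dt.$$
This factor is bounded by 1 and is $\beta/2$-Lipschitz in each of the two values of $z$. Apply Lemma 1(d) with $p=(\frac L{L+1},\frac1{2L+2},\frac1{2L+2})$, and then Lemma 1(b). The family $\dot{\mathcal H}_l$ is bounded by 1, and
$$\mathcal C(\dot{\mathcal H}_l)\le\sqrt{1+1/L}\;\mathcal C(\dot{\mathcal Z}_l)+\beta L\sqrt{2L+2}+1.$$
Iterating gives $\mathcal C(\dot{\mathcal Z}_L)\le C(1+\beta)L^{5/2}$.

*Loss.* With the labels held fixed, the activation step also applies to $\ell(\cdot,y_v)$. Changing the label of $k$ adds the term
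$$\pi_0(k)\big(\ell(f(D',k),y_k)-\ell(f(D',k),y_k')\big).$$
The bracket is bounded by 4 and has complexity at most $2L$. By Lemma 1(a,c), Lemma 4 applies to $\Phi_f=\hat\epsilon(f)$ with
$$\|F\|_\infty\le1,\qquad \mathcal C(F)\le C(1+\beta)L^{5/2},\qquad c_k=2\pi_0a_L+4\pi_0(k).$$

In model (F), we have $Q=P$ and $e=0$. Hence $c_k=2\pi_L(k)+4\pi_0(k)$ and $\sum_kc_k^2\le20\kappa$. This proves the bound in expectation. McDiarmid's inequality with the same $c_k$ gives the tail bound.

In model (R), mean aggregation gives $e(v)\le\mathbf 1\{v=k\}+P_{vk}+P'_{vk}$. Also, $\pi_0Q^l\le\min(\pi_l,\pi'_l)$ entrywise. Therefore
$$\pi_0Q^le\le\pi_l(k)+\pi_{l+1}(k)+\pi'_{l+1}(k).\tag{8}$$
Since $a_L=Q^La_0+\sum_{l<L}Q^le$, we get $c_k\le8\sum_{l=0}^L(\pi_l(k)+\pi_l'(k))$. The data graphs $D$ and $D'$ have the same law, so $\sum_k\mathbb Ec_k^2\le CL\bar\kappa$. ∎

**Remark 3.** The labels may also come from a teacher network $f^*\in\mathcal F$. On a fixed graph, let $y_v=1$ exactly when an independent uniform variable on $[-1,1]$ lies below $f^*(D,v)$, and include that variable in $Z_v$. Given both feature matrices, replacing $Z_k$ changes the labels of nodes $v\ne k$ independently, with probabilities at most $(P^L)_{vk}$. The $\pi_0$-mass of these nodes has second moment at most $\pi_L(k)^2+\pi_L(k)/m$, which sums to $\kappa$. Adding four times this mass to $c_k$ preserves the bound on the gap, up to a constant.

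We now remove the smoothness assumption on the activations. Let $B(u)$ be the ball of radius $L-1$ around $u$, and put
$$r=\max_u|B(u)|,\qquad \rho=\max_k\pi_1(B(k)).$$

**Theorem 4.** For arbitrary 1-Lipschitz activations, the following hold in model (F).

(a) $\mathrm{Gap}(\mathcal F)\le CL^2\kappa^{1/4}$. This also holds in model (R), with $\bar\kappa$ in place of $\kappa$.

(b) If $L\ge2$ and the loss is $\beta$-smooth, then $\mathrm{Gap}(\mathcal F)\le CL\sqrt\rho\,(\beta+\log2r)$.

(c) For mean aggregation, $\mathrm{Gap}(\mathcal F)\le2/\sqrt{\deg_{\min}}+CL/\sqrt m$.

*Proof.* (a) Replace each activation, and each function $\ell(\cdot,y)$, by its moving average over a window of radius $\alpha$. Shift the result to keep its value at 0. The new functions are 1-Lipschitz, $1/\alpha$-smooth, and within $\alpha$ of the old ones. All risks change by at most $L\alpha$, so Theorem 3 gives
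$$\mathrm{Gap}(\mathcal F)\le2L\alpha+C(1+1/\alpha)L^3\sqrt\kappa.$$
Take $\alpha=L\kappa^{1/4}$. If this exceeds 1, use the trivial bound $\mathrm{Gap}(\mathcal F)\le4$. The argument in model (R) is identical.

(b) Apply Lemma 5 with $F=\mathcal H_{L-1}$, $t_u=(D,u)$, $p=\pi_1$ and $\Phi_h=\hat\epsilon(Ph)-\hat\epsilon(0)$. For two networks $f=Ph$ and $\tilde f=P\tilde h$, the coefficients are
$$b_u=\sum_v\pi_0(v)P_{vu}\int_0^1\ell'\big(tf(D,v)+(1-t)\tilde f(D,v),\,y_v\big)\,dt,$$
so $|b_u|\le\pi_1(u)$. If $k\notin B(u)$, the label $y_k$ does not occur in $b_u$. By (1), changing $x_k$ changes $b_u$ by at most $2\beta M_{uk}$, where
$$M_{uk}=\sum_v\pi_0(v)P_{vu}(P^L)_{vk}.$$
The row sums of $M$ are $\pi_1(u)$. Its column sums are $\pi_L(k)\le\pi_1(B(k))\le\rho$. Lemma 5 thus gives the claim for $\Phi$.

It remains to add $\mathbb E|\hat\epsilon(0)-\epsilon(0)|\le m^{-1/2}$. This is at most $\sqrt\rho$, because $\pi_1(B(k))\ge1/m$ for $k\in\mathcal S$.

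(c) Replace every feature by its mean. Independence gives $\mathbb E\|(PX-\mathbb EPX)_u\|\le\deg(u)^{-1/2}$. By (1), the replacement changes the gap by at most $2/\sqrt{\deg_{\min}}$. Only the labels remain random. Lemma 4, applied to the label term in the proof of Theorem 3, bounds the remaining gap by $CL/\sqrt m$. ∎

#### 4.2.2 Generalization under Attention-Based Aggregation

We treat graph attention networks (GATs) and graph transformers (GTs) together. A *message-passing class* is a class of node functions obtained from $\mathcal H_0$ by finitely many of the following operations.

1. Take the absolutely convex hull of a class.
2. Form all functions $\phi(h_1,\dots,h_q)$ with $h_i$ in given classes, for a fixed Lipschitz map $\phi$.
3. Turn a node function $h$ into the pair function $(v,u)\mapsto h(v)$ or $(v,u)\mapsto h(u)$.
4. Turn a pair function $h$ into the node function $v\mapsto\sum_uP_{vu}h(v,u)$.

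The first two operations apply to node functions and to pair functions. The depth $L$ is the largest number of nested uses of operation 4.

One coordinate of an attention head, with scores $S$ and values $h$, has the form
$$\frac{\sum_uP_{vu}e^{S(v,u)}h(u)}{\sum_uP_{vu}e^{S(v,u)}}.$$
Multiplication, exponentiation and this division agree with smooth Lipschitz maps on the bounded ranges that occur. The same is true of the maps in layer normalization with a fixed positive stabilizer.

These operations therefore cover multi-head GATs and GTs, including residual connections and layer normalization, under two norm constraints. First, each neuron has incoming weights of bounded $\ell_1$ norm, or bounded $\ell_2$ norm if it reads the input. Second, for dot-product scores, the products of the norms of matching query and key neurons have bounded sum. Global attention corresponds to the complete graph.

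**Theorem 5.** Every message-passing class $\mathcal F$ satisfies, in models (F) and (R),
$$\mathrm{Gap}(\mathcal F)\le C_*\bar\kappa^{1/4}.$$
If its maps $\phi$ and the loss are $\beta$-smooth, then
$$\mathrm{Gap}(\mathcal F)\le C_*(1+\beta)\sqrt{\bar\kappa}.$$
The constant $C_*$ depends only on the list of operations and on the Lipschitz constants and values at 0 of the maps. It does not depend on the graph, the dimension, the widths or the number of heads.

*Proof.* Use $Q$, $e$ and $a_0$ from the proof of Theorem 3, but now set
$$a_l=(I+Q)a_{l-1}+e.$$
At depth $l$, form difference quotients with denominator $a_l(v)$ for node functions and $a_l(v)+a_l(u)$ for pair functions. These denominators increase with $l$. By Lemma 1(a), a class may therefore be treated as having any larger depth.

In the smooth case, we prove two statements by induction on the operations:

- Each class has sup norm and complexity at most $C_*$.
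- Its quotients have sup norm at most $C_*$ and complexity at most $C_*(1+\beta)$.

Operation 1 is handled by Lemma 1(b), and operation 3 by Lemma 1(a). For operation 4, use Lemma 1(a,c) and the decomposition (7), noting that
$$\sum_uQ_{vu}\big(a_l(v)+a_l(u)\big)+2e(v)\le2a_{l+1}(v).$$
For operation 2, the first statement follows from Lemma 1(d). For the second, write
$$\phi(h)-\phi(h')=\sum_i(h_i-h_i')\int_0^1\partial_i\phi\big(th+(1-t)h'\big)\,dt.$$
The new quotient is $C_*$-Lipschitz in the old quotients and $C_*\beta$-Lipschitz in the values $h,h'$. The values have complexity at most $C_*$, independently of $\beta$. Lemma 1(d) therefore preserves the linear dependence on $\beta$.

Treat the loss as in Theorem 3. Expanding the powers of $I+Q$ and using (8) gives
$$\pi_0a_L\le C_L\sum_{l=0}^L\big(\pi_l(k)+\pi'_l(k)\big).$$
Lemma 4 proves the smooth bound.

For Lipschitz maps, convolve each map and the loss with a Gaussian of scale $\alpha\le1$. This preserves the Lipschitz constants, gives $\beta\le C_*/\alpha$, and changes all risks by at most $C_*\alpha$. Take $\alpha=\bar\kappa^{1/4}$. The case $\bar\kappa>1$ is trivial. ∎

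**Remark 4.** The constant must grow exponentially with the range of the scores, because attention can create a hub. On the complete graph with $n\ge2$, let the $x_u$ be independent Bernoulli$(1/n)$ variables, and take $h(u)=x_u$ and $S(v,u)=x_u\log n$. With probability at least $1/4$, all outputs are 0. With probability at least $1/2$, all outputs are at least $1/2$. For the linear loss with $y\equiv1$ and all nodes labeled, the gap is of constant order, although $\bar\kappa=2/n$.

#### 4.2.3 Implications: By How Much Structure Affects Generalization

**Corollary 1.** Fix $L\ge2$ and use the linear loss. Take worst cases over all laws in model (F).

(a) Suppose the activations are $\beta$-smooth and have slope at least $\nu>0$ on $[0,1]$. For every graph, aggregation matrix and labeled set, the worst-case gap is of order $\sqrt\kappa$, with constants depending only on $L,\beta,\nu$. For odd activations such as $\tanh$, so is the minimax excess risk.

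(b) Consider ReLU with mean aggregation, on fully labeled regular graphs whose order and degree are within a factor $C_L$ of $n$ and $\Delta$. On the worst such graph, the gap and the minimax excess risk are of order $\Psi_L(n,\Delta)$. The upper bound has an additional factor $\log2\Delta$ only when $\Delta^{L-1}<\sqrt n$.

*Proof.* Part (a) combines Theorems 1 and 3. For (b), a fully labeled $\Delta$-regular graph has $\kappa=2/n$, $r\le\Delta^{L-1}$ and $\rho\le\Delta^{L-1}/n$. The three parts of Theorem 4 give the three terms of $\Psi_L$, and Theorem 2 gives the lower bound. ∎

For a two-layer ReLU network, the rate can be written in terms of the edge count $\eta=n\Delta$ of Wang et al. (2026):
$$\Psi_2=\min\Big\{\frac{\sqrt\eta}{n},\ \sqrt{\frac n\eta}\Big\}.$$
Overfitting grows like the square root of the number of edges until there are about $n^{3/2}$ of them. After that, it decreases.

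### 4.3 Structure-Aware Regularization

The quantity $-\log\|\pi_L\|^2$ is the Rényi entropy of order 2 of $\pi_L$. Theorem 3 suggests choosing edge weights that keep this entropy high. The classical Metropolis weights do so on every graph.

**Corollary 2.** On any graph, put $P_{vu}=1/\max\{\deg(u),\deg(v)\}$ for distinct neighbors, and place the remaining mass of each row on the diagonal. With $\beta$-smooth activations and loss, model (F) satisfies
$$\mathrm{Gap}(\mathcal F)\le C(1+\beta)L^3/\sqrt m.$$

*Proof.* The matrix is symmetric and stochastic, so $\kappa\le2/m$ by Lemma 2. Apply Theorem 3. ∎

By Theorem 1, no choice of aggregation matrix improves this rate. Reweighting does change the class, so it may also change the approximation error.

## 5. Examples

The table lists worst-case gaps at a fixed depth $L\ge2$, with mean aggregation, the linear loss and all nodes labeled. Smooth activations are as in Corollary 1(a).

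| Graph | Order of the edge count | Smooth activation | ReLU |
|---|---|---|---|
| Path | $n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Star | $n$ | $1$ | $1$ |
| $\sqrt n$ cliques of size $\sqrt n$ | $n^{3/2}$ | $n^{-1/2}$ | $n^{-1/4}$ |
| Complete graph | $n^2$ | $n^{-1/2}$ | $n^{-1/2}$ |

For the path, $r\le2L-1$ and $\rho=O(L/n)$. For the star, the mass $p$ at the center evolves by $p\mapsto(1-p)/2+p/n$. It lies in $[1/4,1/2]$ after the first step, so $\kappa\ge1/16$. The last two rows follow from Theorems 1–4.

The path and the star have the same number of edges and opposite behavior. Hence no function of the numbers of nodes, labels and edges can characterize generalization on all graphs.

## 6. Conclusion

We have determined how overlapping neighborhoods affect the generalization of norm-bounded GNNs trained on one graph. For smooth activations, every graph is worth $1/\kappa$ independent samples, up to constants. For ReLU, edges can slow the worst-case rate from $n^{-1/2}$ to $n^{-1/4}$, and we have found its dependence on the degree of a regular graph up to one logarithm.

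Several questions remain open. We do not know whether that logarithm is necessary, and we do not have a formula for ReLU on each individual graph. The ReLU lower bound uses growing dimension and feature laws that vary between communities, so identically distributed features may allow faster rates. Finally, our results assume independent underlying node variables and row-stochastic aggregation.
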